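\documentclass[10pt,a4paper,leqno]{article}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P_2}
\newcommand{\FF}{\mathfrak F}
\newcommand{\HH}{\mathfrak H}
\newcommand{\cS}{\mathcal S}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dg}{\bar d_{\mathrm{geom}}}

\begin{document}
\title{Dynamical Optimal Transport with Free Drifts:\\ From Rigid Motions to General Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meugang Toukam, von Renesse and Storn proved that the Benamou--Brenier problem in which rigid motions cost nothing computes the Procrustes--Wasserstein distance. We extend this dynamic--static equivalence to every linear space of affine fields, and to every linear space of continuous fields of subexponential growth for which the problem is translation invariant. The static problem aligns one linear marginal of the measures and optimizes over a convex set of quadratic costs. The growth condition is sharp. As a consequence, in dimension $d\ge2$, adding any non-rigid continuous field to the rigid ones makes the distance vanish identically. We also determine when minimizers exist, remove the measurable realization hypothesis from the geometric formulation, and solve the Gaussian case for anisotropic kinetic energies.
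\end{abstract}

\section{Introduction}
The Benamou--Brenier formula \cite{BB} expresses $W_2^2(\mu_0,\mu_1)$ as the least kinetic energy of a flow from $\mu_0$ to $\mu_1$. In alignment problems some motions carry no information and should not be charged. Given a linear space $\FF$ of vector fields, this suggests the problem
\[
\bar d^2(\mu_0,\mu_1)=\inf\Big\{\int_0^1\!\!\int_{\R^d}|V_t|^2\dd\mu_t\dd t\ \colon\ \partial_t\mu_t+\nabla\cdot\big(\mu_t(V_t+r_t)\big)=0,\ r_t\in\FF\Big\}.
\]
Meugang Toukam, von Renesse and Storn introduced this modified Benamou--Brenier (MBB) problem for the space $\mathfrak e(d)=\{x\mapsto Ex+C\colon E\in\mathfrak{so}(d),\,C\in\R^d\}$ of rigid fields. Their dynamic--static equivalence \cite[Theorems 1 and 2]{MRS} reads
\begin{equation}\label{eq:MRS}
\bar d(\mu_0,\mu_1)=\min_{g\in SE(d)}W_2(\mu_0,g_\#\mu_1)\qquad\text{for }\FF=\mathfrak e(d).
\end{equation}
The right-hand side is the orientation-preserving Procrustes--Wasserstein distance; see \cite{GJB}.

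Meugang Toukam \cite{MT} has since extended \eqref{eq:MRS} to several marginals, to convex Lagrangians evaluated in the moving frame, and to isometric group actions on manifolds. Quotients of Wasserstein space by isometry groups are also studied in \cite{Lessel,Cheng}. The proofs in \cite{MRS,MT} pull a curve back by the flow of the drift and use that this leaves the action unchanged. That step fails for dilations, shears and nonlinear fields, although static alignment beyond isometries is well established \cite{AJJ}. The Benamou--Brenier formula for control systems \cite{Ela} concerns a different problem, since there each particle has its own control, whereas $r_t$ is shared by all particles.

We therefore ask which static problem is computed by $\bar d$ when the free fields are not rigid.

\subsubsection*{Our contributions}
\begin{enumerate}
\item \textbf{A static formula for general free fields.} We associate with $\FF$ an orthogonal projection $P$ onto a subspace $B$, a group $G$ of affine maps of $B$, and a compact convex set $\cS$ of positive definite matrices. Under Assumption~\ref{ass}, Theorem~\ref{thm:main} states that
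\[
\bar d(\mu_0,\mu_1)=\min_{g\in G}\ \min_{S\in\cS}\ W_2\big((S^{-1/2}P)_\#\mu_0,\,(S^{-1/2}gP)_\#\mu_1\big).
\]
The space $\FF$ may have infinite dimension and need not be a Lie algebra. Its elements need not be Lipschitz or generate flows. Identity \eqref{eq:MRS} is the case $P=I$, $G=SE(d)$, $\cS=\{I\}$.
\item \textbf{An unconditional geometric formulation.} The geometric and Eulerian values agree for every $\FF$ (Proposition~\ref{prop:geom}). For $\mathfrak e(d)$ this was proved in \cite[Proposition 1]{MRS} under a measurable realization hypothesis. For $\mathfrak e(d)$ we also identify the MBB seminorm with the metric speed in the quotient (Proposition~\ref{prop:speed}).
\item \textbf{Converse statements.} For Lipschitz fields, the orbit formula \eqref{eq:MRS} holds only if all free fields are rigid, and so does the existence of dynamic minimizers in the setting of Theorem~\ref{thm:main}. If $d\ge2$ and $\FF\supsetneq\mathfrak e(d)$, then $\bar d\equiv0$. The static formula can fail for fields of any exponential growth rate.
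\item \textbf{An anisotropic Gaussian formula.} Theorem~\ref{thm:gauss} extends the closed form of \cite[Theorem 4]{MRS} to the kinetic energy $V\cdot M^{-1}V$.
\end{enumerate}

The main step is Proposition~\ref{prop:collapse}, which shows that motion orthogonal to $B$ is free. We prove it by studying Lipschitz first integrals of $\FF$ on configurations of $n$ points. Passing to such configurations is a standard device of ensemble control, where one nonlinear field in an affine family is known to yield controllability; see \cite{CLLS,DC}. Our conclusion is not a controllability statement: flows of Lipschitz fields never split an atom, and they may form a finite-dimensional group. It is closer in spirit to the vanishing geodesic distances of Michor and Mumford \cite{MM}. The numerical scheme of \cite{MRS} is not treated here.

\section{The Benamou--Brenier Problem with Free Drifts}
Throughout, $\FF$ is a linear subspace of $C(\R^d;\R^d)$ and $\PP=\PP(\R^d)$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu;\R^d)$ and put $\FF_\nu\coloneqq\FF\cap L^2(\nu;\R^d)$. For a random vector $Z$, we set $\|Z\|_2^2\coloneqq\E|Z|^2$, and $Z\sim\nu$ means that $Z$ has law $\nu$.

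\subsection{Definition of the problem}
A pair $(\mu,\widetilde V)$ is \emph{admissible} if $\mu\in C([0,1];\PP)$ joins $\mu_0$ to $\mu_1$, $\widetilde V\in L^2(\mathrm d\mu_t\dd t)$, and $\partial_t\mu+\nabla\cdot(\mu\widetilde V)=0$ in distributions. A \emph{drift} is a finite sum $r_t=\sum_ju_j(t)X_j$ with $u_j\in L^2(0,1)$ and $X_j\in\FF$.

\begin{mydef}[MBB value]
For $\mu_0,\mu_1\in\PP$ let
\begin{equation}\label{eq:MBB}
\bar d^2(\mu_0,\mu_1)\coloneqq\inf\mathcal J(\mu,V),\qquad \mathcal J(\mu,V)\coloneqq\int_0^1\|V_t\|_{\mu_t}^2\dd t.
\end{equation}
The infimum runs over all $(\mu,V,r)$ such that $r$ is a drift, $V,r\in L^2(\mathrm d\mu_t\dd t)$, and $(\mu,V+r)$ is admissible.
\end{mydef}

For $\FF=\mathfrak e(d)$ this is \cite[Definition 1]{MRS}. We call $\bar d$ \emph{invariant} under a map $g$ if $\bar d(g_\#\mu_0,g_\#\mu_1)=\bar d(\mu_0,\mu_1)$ for all $\mu_0,\mu_1$. The following assumption is in force only where stated.

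\begin{assumption}\label{ass}
At least one of the following holds.
\begin{enumerate}[label=\textup{(H\arabic*)},noitemsep]
\item Every $X\in\FF$ is affine.
\item $\bar d$ is invariant under translations, and every $X\in\FF$ has subexponential growth, that is, $e^{-\varepsilon|x|}X(x)$ is bounded for each $\varepsilon>0$.
\item $d\ge2$ and $\bar d$ is invariant under $SE(d)$.
\end{enumerate}
\end{assumption}

Translation invariance holds if $\FF$ is stable under $X\mapsto X(\cdot+a)$. By the triangle inequality below, it also holds if $\FF$ contains the constant fields. Likewise, (H3) holds whenever $d\geq2$ and $\FF\supset\mathfrak e(d)$.

\begin{lemma}\label{lem:basic}
The function $\bar d$ is a pseudometric with $\bar d\le W_2$. For $\nu\in\PP$, $w\in L^2(\nu;\R^d)$ and $X\in\FF_\nu$,
\begin{equation}\label{eq:inf}
\limsup_{h\downarrow0}h^{-1}\,\bar d\big(\nu,(\id+hw)_\#\nu\big)\le\|w-X\|_\nu.
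\end{equation}
\end{lemma}
\begin{proof}
The choice $r=0$ gives $\bar d\le W_2$, and time reversal gives symmetry. Running two competitors with actions $J_1,J_2$ on $[0,s]$ and $[s,1]$ produces the action $J_1/s+J_2/(1-s)$. Its infimum over $s$ is $(\sqrt{J_1}+\sqrt{J_2})^2$, which proves the triangle inequality.

Since $\bar d\le W_2$, both sides of \eqref{eq:inf} are $1$-Lipschitz in $w$, so we may take $w\in C_c^\infty$. For small $h$ the maps $T_t=\id+thw$ are diffeomorphisms, and $X\circ T_t-X\to0$ uniformly as $h\to0$. The triple $\mu_t=(T_t)_\#\nu$, $r_t=hX$, $V_t=hw\circ T_t^{-1}-hX$ has action $h^2\int_0^1\|w-X\circ T_t\|_\nu^2\dd t$. This gives \eqref{eq:inf}.
\end{proof}

\subsection{Geometric structure}
We use two facts about an admissible pair $(\mu,\widetilde V)$.
\begin{enumerate}[label=(F\arabic*),noitemsep]
\item The curve $\mu$ is absolutely continuous for $W_2$. There is an admissible pair $(\mu,v)$ with $W_2(\mu_{t+h},(\id+hv_t)_\#\mu_t)=o(h)$ for almost every $t$ \cite[Theorem 8.3.1, Proposition 8.4.6]{AGS}.
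\item There is a random absolutely continuous path $\gamma$ with $\gamma_t\sim\mu_t$ for all $t$ and $\dot\gamma_t=\widetilde V_t(\gamma_t)$ almost everywhere \cite[Theorem 8.2.1]{AGS}.
\end{enumerate}
For almost every $t$ we have $\partial_t\mu_t\coloneqq-\nabla\cdot(\mu_t\widetilde V_t)=-\nabla\cdot(\mu_tv_t)$. The next definition follows \cite[Definitions 4 and 5]{MRS}.

\begin{mydef}[Seminorm and geometric value]
Set
\begin{align*}
\|\theta\|_{\mathrm{MBB},\nu}&\coloneqq\inf\big\{\|w-X\|_\nu\colon w\in L^2(\nu;\R^d),\ X\in\FF_\nu,\ -\nabla\cdot(\nu w)=\theta\big\},\\
\dg^2(\mu_0,\mu_1)&\coloneqq\inf\Big\{\int_0^1\|\partial_t\mu_t\|_{\mathrm{MBB},\mu_t}^2\dd t\colon(\mu,\widetilde V)\text{ admissible}\Big\}.
\end{align*}
\end{mydef}
We read the integral as an upper integral, so that no measurability is needed. The proofs apply equally to the lower integral.

The next lemma says that divergence-free fields do not move a measure to first order. We include a proof without claiming novelty; see \cite{Aus} for a study of such directions.

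\begin{lemma}\label{lem:first}
Let $(\mu,\widetilde V)$ be admissible. For almost every $t$, every $w\in L^2(\mu_t;\R^d)$ with $-\nabla\cdot(\mu_tw)=\partial_t\mu_t$ satisfies $W_2(\mu_{t+h},(\id+hw)_\#\mu_t)=o(h)$ as $h\downarrow0$.
\end{lemma}
\begin{proof}
Fix $t$ as in (F1) with $\partial_t\mu_t=-\nabla\cdot(\mu_tv_t)$, and let $\nu=\mu_t$. The constant curve $\nu$ solves the continuity equation with velocity $w-v_t$. Let $\gamma$ be the corresponding path from (F2). For $f\in L^2(\nu)$ we have $\|f(\gamma_s)-f(\gamma_0)\|_2\to0$ as $s\to0$. Indeed, this is clear for $f\in C_c$, and it extends by density because every $\gamma_s$ has law $\nu$. Hence, in $L^2$,
\[
\gamma_h+hv_t(\gamma_h)=\gamma_0+\int_0^h(w-v_t)(\gamma_s)\dd s+hv_t(\gamma_h)=\gamma_0+hw(\gamma_0)+o(h).
\]
Thus $W_2((\id+hv_t)_\#\nu,(\id+hw)_\#\nu)=o(h)$, and (F1) gives the claim.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
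Let $F\colon\PP\to\R$ be Lipschitz for $W_2$. Suppose that
\[
\limsup_{h\downarrow0}h^{-1}\big|F((\id+hw)_\#\nu)-F(\nu)\big|\le\|w-X\|_\nu
\]
for all $\nu\in\PP$, $w\in L^2(\nu;\R^d)$ and $X\in\FF_\nu$. Then $|F(\mu_1)-F(\mu_0)|\le\dg(\mu_0,\mu_1)$.
\end{lemma}
\begin{proof}
Along an admissible pair, $t\mapsto F(\mu_t)$ is absolutely continuous. By Lemma~\ref{lem:first}, its derivative is bounded in modulus by $\|\partial_t\mu_t\|_{\mathrm{MBB},\mu_t}$ almost everywhere. Now apply the Cauchy--Schwarz inequality to this derivative.
\end{proof}

\begin{prop}[Geometric--Eulerian equivalence]\label{prop:geom}
For every $\FF$ we have $\dg=\bar d$.
\end{prop}
\begin{proof}
For a competitor in \eqref{eq:MBB}, the choice $w=V_t+r_t$, $X=r_t$ shows that $\|\partial_t\mu_t\|_{\mathrm{MBB},\mu_t}\le\|V_t\|_{\mu_t}$ almost everywhere. Hence $\dg\le\bar d$. By Lemma~\ref{lem:basic}, Lemma~\ref{lem:comp} applies to $F=\bar d(\mu_0,\cdot)$ and gives the converse.
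\end{proof}

For rigid fields the equivalence holds along each curve.

\begin{prop}[Metric speed]\label{prop:speed}
Let $\FF=\mathfrak e(d)$ and let $(\mu,\widetilde V)$ be admissible. For almost every $t$,
\[
\lim_{h\to0}|h|^{-1}\min_{g\in SE(d)}W_2(g_\#\mu_t,\mu_{t+h})=\|\partial_t\mu_t\|_{\mathrm{MBB},\mu_t}.
\]
\end{prop}
\begin{proof}
The limit $\ell$ is the metric derivative of an absolutely continuous curve, so it exists almost everywhere. Fix such a $t$ for which Lemma~\ref{lem:first} holds, and let $\nu=\mu_t$. Then \eqref{eq:MRS} and \eqref{eq:inf} give $\ell\le\|\partial_t\mu_t\|_{\mathrm{MBB},\nu}$.

Let $H\subset SE(d)$ be the stabilizer of $\nu$, and let $\mathfrak m\subset\mathfrak e(d)$ be a complement of its Lie algebra. A rigid field with $\nabla\cdot(\nu X)=0$ has a flow preserving $\nu$. Hence $X\mapsto\nabla\cdot(\nu X)$ is injective on $\mathfrak m$.

Choose minimizers $g_h$. Since $(g_h)_\#\nu\to\nu$, they converge to an element of $H$ along a sequence $h\downarrow0$. After multiplication on the right by elements of $H$, we may write $g_h=\exp X_h$ with $X_h\in\mathfrak m$ and $X_h\to0$. For $\varphi\in C_c^\infty$, Taylor expansion of $\int\varphi\dd\mu_{t+h}-\int\varphi\circ g_h\dd\nu$ yields
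\[
\Big|\int\nabla\varphi\cdot(hv_t-X_h)\dd\nu\Big|\le\ell h\|\nabla\varphi\|_\nu+o(h)+O(|X_h|^2).
\]
By injectivity, finitely many $\varphi$ give $|X_h|\le C(h+|X_h|^2)$. So $X_h/h\to X$ along a subsequence, and $|\int\nabla\varphi\cdot(v_t-X)\dd\nu|\le\ell\|\nabla\varphi\|_\nu$ for all $\varphi$. Let $u$ be the orthogonal projection of $v_t-X$ onto the closure of these gradients. Then $\|u\|_\nu\le\ell$ and $-\nabla\cdot(\nu(u+X))=\partial_t\mu_t$, which proves the reverse inequality.
\end{proof}

\subsection{The rigid part of a space of vector fields}
\begin{mydef}[Rigid subspace]
A subspace $B\subset\R^d$, with orthogonal projection $P$, is \emph{rigid} for $\FF$ if every $X\in\FF$ satisfies
\[
PX(x)=A_XPx+b_X\qquad\text{with }A_X\in\operatorname{End}(B),\ b_X\in B,
\]
and the maps $e^{A_X}$, $X\in\FF$, generate a bounded subgroup of $GL(B)$.
\end{mydef}

\begin{lemma}
There is a rigid subspace that contains all others.
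\end{lemma}
\begin{proof}
By transposition, $B$ is rigid exactly if $\xi\cdot X$ is affine with gradient in $B$ for all $\xi\in B$ and $X\in\FF$, and the exponentials of the maps $\xi\mapsto\nabla(\xi\cdot X)$ generate a bounded group on $B$. These conditions hold for $\{0\}$ and pass from two subspaces to their sum. Take a rigid subspace of maximal dimension.
\end{proof}

From now on $B$ is the largest rigid subspace, and $P,A_X,b_X$ refer to it.

\begin{prop}[Collapse onto the rigid part]\label{prop:collapse}
Under Assumption~\ref{ass}, $\bar d(\nu,P_\#\nu)=0$ for all $\nu\in\PP$.
\end{prop}
\begin{proof}
For $x=(x_1,\dots,x_n)\in(\R^d)^n$ let $\mu^x=\frac1n\sum_i\delta_{x_i}$. Let $\mathcal I$ be the family of all functions
\[
F(x)=\bar d(\mu^x,\nu),\qquad n\ge1,\quad\nu\in\PP.
\]
They are $1$-Lipschitz and symmetric in $x_1,\dots,x_n$. Let $\Xi$ be the set of all vectors $\nabla_1F(x)$, where $F\in\mathcal I$ is differentiable at $x$. It lies in the unit ball and, by symmetry, contains all $\nabla_iF(x)$. Put $B_0=\operatorname{span}\Xi$, with orthogonal projection $P_0$.

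It suffices to show that $B_0$ is rigid. Indeed, then $B^\perp\subset B_0^\perp$, so each $F\in\mathcal I$ is constant along $B^\perp$ in each variable, and $F(x)=F(Px_1,\dots,Px_n)$. The choice $\nu=\mu^x$ gives $\bar d(P_\#\mu^x,\mu^x)=0$. The measures $\mu^x$ are dense in $\PP$, so the proposition follows. We may assume $B_0\neq\{0\}$.

Call a continuous field $X$ \emph{null} if
\begin{equation}\label{eq:null}
\sum_{i=1}^nX(x_i)\cdot\nabla_iF(x)=0\qquad\text{whenever $F\in\mathcal I$ is differentiable at $x$.}
\end{equation}
Null fields form a linear space. It contains $\FF$, by \eqref{eq:inf} with $\nu=\mu^x$ and $w=X$. It also contains all continuous fields with values in $B_0^\perp$. Hence $P_0X$ is null for every $X\in\FF$.

\medskip
\emph{Step 1 (Flows and affine null fields).} Let $X$ be null, smooth and globally Lipschitz. Let its flow $g_t$ act on all components of $x$, and fix $F\in\mathcal I$. By the theorems of Rademacher and Fubini, for almost every $x$ the function $F$ is differentiable at $g_tx$ for almost every $t$. For such $x$, the locally Lipschitz function $t\mapsto F(g_tx)$ is constant by \eqref{eq:null}. Continuity gives $F\circ g_t=F$. By the chain rule,
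\begin{equation}\label{eq:cov}
Dg_t(x_1)^{-\top}\nabla_1F(x)=\nabla_1F(g_tx)\in\Xi\qquad\text{for all }t\in\R
\end{equation}
at every point $x$ of differentiability.

Suppose that $X(y)=Ay+b$ is null and takes values in $B_0$. Then \eqref{eq:cov} gives $e^{tA^\top}\Xi=\Xi$. Thus $A^\top B_0\subset B_0$, so $AB_0^\perp\subset B_0^\perp\cap B_0=\{0\}$. Moreover, the linear maps of $B_0$ that map the bounded spanning set $\Xi$ onto itself form a bounded group. We have proved:
\begin{equation}\label{eq:aff}
\parbox{0.85\linewidth}{the linear parts $A$ of all $B_0$-valued affine null fields satisfy $A=P_0AP_0$, and their exponentials generate a bounded group on $B_0$.}
\end{equation}
Consequently $B_0$ is rigid as soon as $P_0X$ is affine for each $X\in\FF$. This settles (H1).

In the other two cases, $\mathcal I$ is stable under translating all $x_i$ by the same vector. Therefore translates of null fields are null, and so are their convolutions with $\eta\in C_c^\infty(\R^d)$. Let $\HH$ be the span of all $\eta*X$, where $X$ is null with values in $B_0$. Under (H2) we also require $X$ to have subexponential growth. The space $\HH$ consists of smooth $B_0$-valued null fields and is stable under translation and differentiation. Each $P_0X$ with $X\in\FF$ is a pointwise limit of elements of $\HH$. It remains to prove that $\HH$ consists of affine fields.

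\medskip
\emph{Step 2 ($\HH$ has finite dimension).} A \emph{slice} is a function $\xi(y)=\nabla_1F(y,z)$, where $F\in\mathcal I$ and $z\in(\R^d)^{n-1}$ are such that $F$ is differentiable at $(y,z)$ for almost every $y$. For each $F$, almost every $z$ qualifies. Translates of slices are slices.

The essential ranges of the slices span $B_0$. Indeed, if $v$ is orthogonal to all of them, then $v\cdot\nabla_1F=0$ almost everywhere for each $F\in\mathcal I$. So $F$ is constant along $v$ in its first variable, and $v\perp\Xi$.

Choose a basis $v_1,\dots,v_m$ of $B_0$ and slices $\xi_j=\nabla_1F_j(\cdot,z^j)$ with $v_j$ in the essential range of $\xi_j$. Choose $\delta>0$ such that moving each $v_j$ by less than $\delta$ within $B_0$ again gives a basis. The sets $\{|\xi_j-v_j|<\delta\}$ have positive measure. After translating each slice separately, we may assume that all these sets have density one at the origin. Their intersection $\Lambda$ then has density one at the origin, and $\xi_1(y),\dots,\xi_m(y)$ is a basis of $B_0$ for $y\in\Lambda$.

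If $X\in\HH$ vanishes at the finitely many points that make up $z^1,\dots,z^m$, then \eqref{eq:null} gives $X\cdot\xi_j=0$ on $\Lambda$ for every $j$. Hence $X=0$ on $\Lambda$. It follows that
\[
\HH_\Lambda\coloneqq\{X\in\HH\colon X=0\text{ almost everywhere on }\Lambda\}
\]
has finite codimension in $\HH$. It is stable under each $\partial_l$, since the derivative of a smooth function vanishes almost everywhere on its zero set. The Cayley--Hamilton theorem on $\HH/\HH_\Lambda$ provides monic polynomials $p_l$ with $p_l(\partial_l)\HH\subset\HH_\Lambda$. By continuity, elements of $\HH_\Lambda$ vanish at the origin. Applying this to all translates of $X\in\HH$, we obtain
\[
p_l(\partial_l)X=0\quad\text{on }\R^d,\qquad l=1,\dots,d.
\]
Each component of $X$ thus lies in the tensor product of the solution spaces of $d$ linear ordinary differential equations. Hence $\dim\HH<\infty$.

\medskip
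\emph{Step 3 ($\HH$ consists of polynomials).} We argue as in the classical description of finite-dimensional translation-invariant spaces \cite{AK}. If all $\partial_l$ are nilpotent on $\HH$, the claim holds. Otherwise these commuting operators have a joint eigenvector $ce^{\zeta\cdot y}\in\HH+i\HH$ with $c,\zeta\in\mathbb C^d\setminus\{0\}$.

Under (H3), the family $\mathcal I$ and the space $B_0$ are stable under rotations. Hence $\HH$ is stable under $X\mapsto R^\top X(R\,\cdot)$ for $R\in SO(d)$, and every $R^\top\zeta$ is a joint eigenvalue. As $d\ge2$, there are infinitely many of these, which contradicts Step 2.

Under (H2), the growth condition forces $\zeta=ik$ with $k\in\R^d\setminus\{0\}$. So $\HH$ contains a nonzero field
\[
X(y)=a\sin(k\cdot y)+b\cos(k\cdot y),\qquad a,b\in B_0.
\]
There is a point at which $k\cdot X=0$ and $DX\ne0$. If the sinusoid $k\cdot X$ is nontrivial, take any of its zeros; otherwise take any point with $DX\ne0$. Translating this point to the origin, we obtain $k\cdot b=0$ and $a\ne0$. The trajectory from the origin is then $t\mapsto tb$, and $DX=ak^\top$ along it. Hence $Dg_t(0)=\exp(t\,ak^\top)$.

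By translation invariance, every $\xi\in\Xi$ has the form $\nabla_1F(x)$ with $x_1=0$. Therefore \eqref{eq:cov} gives
\[
\exp(-t\,ka^\top)\xi=\xi-\Big(\int_0^te^{-s\,k\cdot a}\dd s\Big)(a\cdot\xi)\,k\in\Xi\qquad\text{for all }t\in\R.
\]
The integral is unbounded on $\R$, whatever the value of $k\cdot a$. Since $\Xi$ is bounded, $a\cdot\xi=0$. Thus $a\in B_0\cap B_0^\perp$, which contradicts $a\neq0$.

\medskip
\emph{Step 4 (The degree is at most one).} Otherwise differentiation produces $X\in\HH$ of degree exactly two. Its second derivative $\beta$ is a nonzero symmetric bilinear map with values in $B_0$. For $u\in\R^d$, the affine null field $\partial_uX$ has linear part $\beta(u,\cdot)$. By \eqref{eq:aff}, $\beta$ vanishes if one argument lies in $B_0^\perp$. The bounded group in \eqref{eq:aff} preserves an inner product $\langle\cdot,\cdot\rangle$ on $B_0$, and each $\beta(u,\cdot)$ is skew for it. So the form $T(u,v,w)=\langle\beta(u,v),w\rangle$ on $B_0$ is symmetric in $(u,v)$ and skew in $(v,w)$. As in the classical proof that $\mathfrak{so}(m)$ has no first prolongation \cite{Kob},
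\[
T(u,v,w)=-T(v,w,u)=T(w,u,v)=-T(u,v,w).
\]
Hence $\beta=0$, a contradiction.
\end{proof}

\subsection{A static formulation and existence of minimizers}
Let $G$ be the smallest closed subgroup of the affine group of $B$ that contains the flows of the fields $z\mapsto A_Xz+b_X$, $X\in\FF$. Let $K$ be the closure of the set of linear parts of elements of $G$. Since $B$ is rigid, $K$ is a compact subgroup of $GL(B)$. Put
\[
\cS\coloneqq\operatorname{conv}\{QQ^\top\colon Q\in K\}.
\]
This is a compact set of positive definite matrices on $B$, and it contains $I$.

\begin{mydef}[Static value]
For $\mu_0,\mu_1\in\PP$ let
\[
d_\FF(\mu_0,\mu_1)\coloneqq\min_{g\in G}\ \min_{S\in\cS}\ W_2\big((S^{-1/2}P)_\#\mu_0,\,(S^{-1/2}gP)_\#\mu_1\big).
\]
\end{mydef}
The minimum exists because $K$ and $\cS$ are compact, $G$ is closed, and the objective is continuous and tends to infinity with the translation part of $g$. For a square-integrable $B$-valued random vector $Z$ set
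\[
\|Z\|_\cS^2\coloneqq\min_{S\in\cS}\E[Z\cdot S^{-1}Z].
\]
With this notation,
\begin{equation}\label{eq:rv}
d_\FF(\mu_0,\mu_1)=\min\big\{\|PY_0-g(PY_1)\|_\cS\colon g\in G,\ Y_0\sim\mu_0,\ Y_1\sim\mu_1\big\}.
\end{equation}
Norms of this variational type and their duals are known in structured regularization \cite{MMP,JFX}. We need the following representation.

\begin{lemma}[Decomposition]\label{lem:norm}
We have
\[
\|Z\|_\cS=\min\Big\{\sum_j\|Z_j\|_2\colon Z=\sum_jQ_jZ_j,\ Q_j\in K\Big\},
\]
where the sums are finite. In particular, $\|\cdot\|_\cS$ is a $K$-invariant norm with $\|\cdot\|_\cS\le\|\cdot\|_2$.
\end{lemma}
\begin{proof}
Given a convex combination $S=\sum_jt_jQ_jQ_j^\top$, put $U=S^{-1}Z$ and $\alpha=\E[Z\cdot U]=\sum_jt_j\|Q_j^\top U\|_2^2$. The vectors $Z_j=t_jQ_j^\top U$ satisfy $\sum_jQ_jZ_j=Z$. By Jensen's inequality, $\sum_j\|Z_j\|_2\le\sqrt\alpha$.

Conversely, take a decomposition with nonzero terms and let $L=\sum_j\|Z_j\|_2$. Define $S,U,\alpha$ as above with $t_j=\|Z_j\|_2/L$. Then
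\[
\alpha=\sum_j\E[Z_j\cdot Q_j^\top U]\le L\sum_jt_j\|Q_j^\top U\|_2\le L\sqrt\alpha.
\]
Hence $\|Z\|_\cS\le\sqrt\alpha\le L$.
\end{proof}

\begin{thm}[Dynamic--static equivalence]\label{thm:main}
Under Assumption~\ref{ass}, for all $\mu_0,\mu_1\in\PP(\R^d)$,
\[
\bar d(\mu_0,\mu_1)=\dg(\mu_0,\mu_1)=d_\FF(\mu_0,\mu_1).
\]
The relations $\bar d=\dg\ge d_\FF$ hold without Assumption~\ref{ass}.
\end{thm}
\begin{proof}
The first equality is Proposition~\ref{prop:geom}.

\medskip\noindent
I. Proof of $d_\FF\le\dg$. By Lemma~\ref{lem:norm}, $G$ acts isometrically for $\|\cdot\|_\cS$. Hence \eqref{eq:rv} and the gluing of couplings show that $d_\FF$ is a pseudometric, and $d_\FF\le W_2$. Let $Y\sim\nu$, $w\in L^2(\nu;\R^d)$ and $X\in\FF_\nu$. The flow $g_h\in G$ of $z\mapsto A_Xz+b_X$ satisfies $g_h(PY)=PY+hPX(Y)+O(h^2)$ in $L^2$. Therefore
\[
d_\FF\big((\id+hw)_\#\nu,\nu\big)\le\|PY+hPw(Y)-g_h(PY)\|_2\le h\|w-X\|_\nu+O(h^2).
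\]
Lemma~\ref{lem:comp} with $F=d_\FF(\mu_0,\cdot)$ gives the claim.

\medskip\noindent
II. Proof of $\bar d\le d_\FF$. We first show that
\begin{equation}\label{eq:free}
\bar d(\nu,g_\#\nu)=0\qquad\text{for all }\nu\in\PP(B)\text{ and }g\in G.
\end{equation}
The affine bijections $g$ that have this property for all $\nu$ form a closed group. It thus suffices to treat $g=g_1$, where $g_t$ is the flow of $z\mapsto A_Xz+b_X$. By density we may take $\nu$ compactly supported. Let $\nu_t=(g_t)_\#\nu$ and $\rho=(\id+hX)_\#\nu_t$. Then
\[
\bar d(\nu_t,\nu_{t+h})\le\bar d(\nu_t,\rho)+\bar d(\rho,P_\#\rho)+W_2(P_\#\rho,\nu_{t+h}).
\]
The first term is $o(h)$ by \eqref{eq:inf}, the second vanishes by Proposition~\ref{prop:collapse}, and the third is $O(h^2)$. So the Lipschitz function $t\mapsto\bar d(\nu,\nu_t)$ on $[0,1]$ has right derivative zero. This proves \eqref{eq:free}.

Write $\bar d(U,U')$ for the distance between the laws of two random vectors. Let $U,Z$ be $B$-valued and square-integrable, and let $Q$ be the linear part of $g\in G$. By \eqref{eq:free},
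\[
\bar d(U,U+QZ)=\bar d\big(g^{-1}(U),\,g^{-1}(U)+Z\big)\le\|Z\|_2.
\]
By continuity the bound holds for all $Q\in K$. We apply it successively to the terms of an optimal decomposition of $U'-U$ in Lemma~\ref{lem:norm}, and obtain $\bar d(U,U')\le\|U-U'\|_\cS$. Now let $g,Y_0,Y_1$ be optimal in \eqref{eq:rv}. Proposition~\ref{prop:collapse} and \eqref{eq:free} yield
\[
\bar d(\mu_0,\mu_1)=\bar d\big(PY_0,g(PY_1)\big)\le\|PY_0-g(PY_1)\|_\cS=d_\FF(\mu_0,\mu_1).\qedhere
\]
\end{proof}

\begin{rmk}[An intermediate example]
Let $\FF$ be spanned by the constant fields on $\R^2$ and by $f(x_2)e_1$, where $f$ is continuous, nonconstant and of subexponential growth. Then $B=\R e_2$, and $\bar d$ is the Wasserstein distance between the centered second marginals.
\end{rmk}

We next determine how far the existence result \cite[Theorem 2]{MRS} extends. If $\FF$ consists of globally Lipschitz fields, let $\Gamma$ be the group generated by their flows, without taking a closure. For affine fields, $\Gamma$ is the connected Lie subgroup whose Lie algebra is generated by $\FF$ \cite{JS}. In particular, it contains the flow $g_t(x)=Q_tx+c_t$, $g_0=\id$, of every drift.

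\begin{thm}[Existence of dynamic minimizers]\label{thm:exist}
Let Assumption~\ref{ass} hold and let all fields in $\FF$ be locally Lipschitz. The infimum in \eqref{eq:MBB} is attained for all $\mu_0,\mu_1$ if and only if $\FF\subset\mathfrak e(d)$ and $\Gamma$ is closed in $SE(d)$.
\end{thm}
\begin{proof}
Sufficiency follows from the construction in \cite{MRS}. Here $P=I$, $\cS=\{I\}$ and $G=\Gamma$. If $g$ is optimal for $d_\FF$, then $g^{-1}=g_1$ for the flow $g_t$ of a piecewise constant drift. Let $(\hat\mu,\hat v)$ be a Benamou--Brenier minimizer from $\mu_0$ to $g_\#\mu_1$. Then $\mu_t=(g_t)_\#\hat\mu_t$ and $V_t=Q_t\hat v_t\circ g_t^{-1}$ form a competitor with action $d_\FF^2(\mu_0,\mu_1)$. For necessity, assume that minimizers always exist.

\emph{Step 1 ($B=\R^d$).} If $0\ne v\in B^\perp$, the measures $\delta_0$ and $\frac12(\delta_0+\delta_v)$ are at distance zero. A minimizer has $V=0$. By (F2) and uniqueness for $\dot\gamma_t=r_t(\gamma_t)$, it stays a Dirac mass, which is impossible. So $B=\R^d$ and all fields are affine.

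\emph{Step 2 ($K\subset O(d)$).} Otherwise some element of the group $K$ has norm larger than one. So there are $\xi\in\R^d$ and $Q_*\in K$ with
\[
|\xi|<1=|Q_*^\top\xi|=\max_{Q\in K}|Q^\top\xi|.
\]
Let $v=Q_*Q_*^\top\xi$, $\mu_0=\frac12(\delta_v+\delta_{-v})$ and $\mu_1=\delta_0$. Theorem~\ref{thm:main} with $g=\id$ and $S=Q_*Q_*^\top$ gives $\bar d^2(\mu_0,\mu_1)\le\xi\cdot v=1$.

Take any competitor, and let $\gamma$ be its path from (F2). Then $\gamma_0=\sigma v$ with a symmetric random sign $\sigma$. Differentiating $g_t^{-1}(\gamma_t)$ gives
\[
g_1^{-1}(0)-\sigma v=\int_0^1Q_t^{-1}V_t(\gamma_t)\dd t.
\]
We take the scalar product with $-\sigma\xi$ and then the expectation:
\[
1=-\int_0^1\E\big[\sigma\,Q_t^{-\top}\xi\cdot V_t(\gamma_t)\big]\dd t\le\Big(\int_0^1|Q_t^{-\top}\xi|^2\dd t\Big)^{1/2}\mathcal J(\mu,V)^{1/2}.
\]
The continuous function $|Q_t^{-\top}\xi|$ is at most one and is smaller than one at $t=0$. Hence $\mathcal J(\mu,V)>1$ for every competitor, a contradiction. Thus $\FF\subset\mathfrak e(d)$.

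\emph{Step 3 ($\Gamma=G$).} Let $g\in G$, and let $\mu_0$ consist of $d+1$ affinely independent atoms with distinct masses. A minimizer from $\mu_0$ to $g_\#\mu_0$ has $V=0$. Hence $(g_1)_\#\mu_0=g_\#\mu_0$, and so $g=g_1\in\Gamma$.
\end{proof}

\section{Study of the static formula}
\subsection{Two characterizations of rigid fields}
\begin{corollary}[Maximality]\label{cor:max}
Let $d\ge2$, and let $\FF$ be any linear space of continuous fields that strictly contains $\mathfrak e(d)$. Then $\bar d\equiv0$.
\end{corollary}
\begin{proof}
Condition (H3) holds. The space $B$ is stable under all skew matrices, so it is $\{0\}$ or $\R^d$. In the second case the compact group $K\supset SO(d)$ preserves an inner product, which must be a multiple of the standard one. Then $\FF\subset\mathfrak e(d)$, contrary to the hypothesis. Hence $B=\{0\}$, and Theorem~\ref{thm:main} gives $\bar d\equiv0$.
\end{proof}

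For example, the dilation field destroys the Procrustes--Wasserstein distance, and so does a single compactly supported divergence-free field.

\begin{corollary}[Range of the orbit formula]
Let $\FF$ consist of globally Lipschitz fields. The identity $\bar d(\mu_0,\mu_1)=\inf_{g\in\Gamma}W_2(\mu_0,g_\#\mu_1)$ holds for all $\mu_0,\mu_1$ if and only if $\FF\subset\mathfrak e(d)$.
\end{corollary}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. Conversely, the identity gives $\bar d(g_\#\nu,\nu)=0$, so $\bar d$ is invariant under $\Gamma$. For $\nu=(1-\varepsilon)\delta_y+\varepsilon\delta_x$ it also gives
\[
\varepsilon(1-\varepsilon)|x-y|^2\le\bar d^2(\nu,\delta_y)\le\varepsilon|x-y|^2,
\]
because each $g_\#\delta_y$ is a Dirac mass. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we see that every $g\in\Gamma$ preserves $|x-y|$. So all fields in $\FF$ are rigid.
\end{proof}

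\subsection{Gaussian distributions and anisotropic kinetic energy}
Let $M$ be positive definite. Denote by $\bar d_M$ the MBB value for $\FF=\mathfrak e(d)$ with $|V|^2$ replaced by $V\cdot M^{-1}V$. Unlike in \cite{MT}, the energy is measured in the fixed frame. Let $\Delta_M\subset\R^d$ be the convex hull of all permutations of the eigenvalue vector of $M$, and set
\[
\Phi_M(z)^2\coloneqq\min_{s\in\Delta_M}\sum_{i=1}^d\frac{z_i^2}{s_i}.
\]

\begin{thm}\label{thm:gauss}
Let $\mu_0,\mu_1\in\PP$, and let $a_i$ be the increasingly ordered vector of eigenvalues of the covariance matrix of $\mu_i$. Then
\[
\bar d_M(\mu_0,\mu_1)\ge\Phi_M(\sqrt{a_0}-\sqrt{a_1}),
\]
with equality if $\mu_0$ and $\mu_1$ are Gaussian.
\end{thm}
\begin{proof}
The substitution $y=M^{-1/2}x$ leads to \eqref{eq:MBB} with affine fields, $B=\R^d$ and $K=M^{-1/2}SO(d)M^{1/2}$. In the original variables, Theorem~\ref{thm:main} reads
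\[
\bar d_M(\mu_0,\mu_1)=\min_{g\in SE(d),\ Y_i\sim\mu_i}N\big(Y_0-g(Y_1)\big),\qquad N(Z)^2\coloneqq\min_{S\in\cS_M}\E[Z\cdot S^{-1}Z],
\]
where $\cS_M=\operatorname{conv}\{RMR^\top\colon R\in SO(d)\}$. We may replace $SO(d)$ by $O(d)$ in $\cS_M$, since $M$ commutes with a reflection. By Lemma~\ref{lem:norm}, $N$ is a norm.

The diagonal of $RMR^\top$ is the image of the eigenvalue vector of $M$ under a doubly stochastic matrix. Hence the diagonal of every $S\in\cS_M$ lies in $\Delta_M$. Conversely, $\operatorname{diag}(s)\in\cS_M$ for $s\in\Delta_M$. Since $(S^{-1})_{ii}\ge1/S_{ii}$, diagonalizing $\E[ZZ^\top]$ gives
\[
N(Z)=\Phi_M(\sigma(Z)),
\]
where $\sigma(Z)$ lists the ordered singular values of the map $\R^d\to L^2$, $\xi\mapsto\xi\cdot Z$. In particular, $\Phi_M(z)=N(\operatorname{diag}(z)U)$ for a standard normal vector $U$. So $\Phi_M$ is a norm, and it is invariant under permutations and sign changes.

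For every such norm $\Phi$, Mirsky's inequality \cite{Mir} states that $\Phi(\sigma(T)-\sigma(T'))\le\Phi(\sigma(T-T'))$ for matrices $T,T'$ of equal size. It applies here because the components of $Y_0,Y_1$ span a finite-dimensional subspace of $L^2$. Centering does not increase $N$. Thus, with $\bar Y_i=Y_i-\E Y_i$ and $R$ the linear part of $g$,
\[
N\big(Y_0-g(Y_1)\big)\ge N(\bar Y_0-R\bar Y_1)\ge\Phi_M(\sqrt{a_0}-\sqrt{a_1}).
\]
If $\mu_i$ is Gaussian, a rigid motion maps it to the law of $\operatorname{diag}(\sqrt{a_i})U$. Using the same $U$ for both measures gives equality.
\end{proof}

For $M=I$ the norm $\Phi_M$ is Euclidean, and the equality case is \cite[Theorem 4]{MRS}.

\section{Discussion: Why these hypotheses?}
The following examples show that neither condition in (H2) can be dropped, and that the convex hull in the static formula is needed.

\paragraph{1. Failure at every exponential growth rate.}
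Fix $\varepsilon>0$, write points of $\R^2$ as $p=(x,y)$, and let
\[
\FF=\operatorname{span}\{e_1,\ e_2,\ e^{\varepsilon x}\cos y\;e_1,\ e^{\varepsilon x}\sin y\;e_1\}.
\]
Then $\bar d$ is translation invariant and $B=\R e_2$. So $d_\FF$ vanishes for measures with the same second marginal. We show that $\bar d$ does not.

For $z=(p_1,p_2,p_3)$ put $s_j=\sin(y_{j+2}-y_{j+1})$, with indices modulo $3$, and
\[
I(z)=\det\big(e^{-\varepsilon x_j},\ \cos y_j,\ \sin y_j\big)_{j=1}^3=\sum_{j=1}^3e^{-\varepsilon x_j}s_j.
\]
Let the fields act on all three points. The derivative of $I$ along $e_1$ is $-\varepsilon I$. Along $e_2$ it vanishes, because the $s_j$ are unchanged. Along the other two generators it also vanishes, because the derivative of the first column is a multiple of another column. On the set $\{\min_js_j>1/4\}$ we have $|\partial_{x_j}I|\le\varepsilon I$ and $|\partial_{y_j}I|\le4I$, so $\log I$ has bounded gradient there.

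Choose a smooth $\vartheta\colon\R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and satisfies $\vartheta(\sqrt3/2)=1$. With $\chi(z)=\prod_j\vartheta(s_j)$ and $\psi(s)=s^2/(1+s^2)$, define
\[
f(z,z')=\chi(z)\,\chi(z')\,\psi\big(\log I(z)-\log I(z')\big),
\]
extended by zero where $\chi(z)\chi(z')=0$. This is a bounded smooth function of six points with bounded gradient. It satisfies $\sum_{i=1}^6X(p_i)\cdot\nabla_if=0$ for all $X\in\FF$.

Put $F(\nu)=\int f\dd\nu^{\otimes6}$ and $L=\sum_i\|\nabla_if\|_\infty$. Then $F$ is $L$-Lipschitz for $W_2$, and for $X\in\FF_\nu$,
\[
\Big|\frac{\mathrm d}{\mathrm dh}\Big|_{h=0}F\big((\id+hw)_\#\nu\big)\Big|=\Big|\int\sum_{i=1}^6(w-X)(p_i)\cdot\nabla_if\dd\nu^{\otimes6}\Big|\le L\|w-X\|_\nu.
\]
Let $\Theta=\{0,2\pi/3,4\pi/3\}$, and let $\mu_0$ and $\mu_1$ be uniform on $\{0\}\times\Theta$ and $\{0,1\}\times\Theta$. If all $y_j\in\Theta$ and $\chi(z)\neq0$, then all $s_j$ equal $\sqrt3/2$. Hence $F(\mu_0)=0$. On the other hand $F(\mu_1)>0$, since $z$ and $z'$ may lie on different vertical lines. Lemma~\ref{lem:comp} and Proposition~\ref{prop:geom} give
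\[
\bar d(\mu_0,\mu_1)\ge F(\mu_1)/L>0=d_\FF(\mu_0,\mu_1).
\]

\paragraph{2. Failure without translation invariance.}
Let $d=1$ and $\FF=\R X$ with $0\ne X\in C_c^\infty(\R)$. Then $B=\{0\}$ and $d_\FF\equiv0$. Take a nonconstant smooth $1$-Lipschitz function $f$ with $f'X=0$. Lemma~\ref{lem:comp} applies to $F(\nu)=\int f\dd\nu$ and shows that $\bar d\not\equiv0$.

\paragraph{3. No single frame is optimal.}
In Theorem~\ref{thm:gauss} take $\mu_0=\mathcal N(0,I)$ and $\mu_1=\delta_0$. Then $\bar d_M^2=d^2/\operatorname{tr}M$. Restricting $S$ to the matrices $RMR^\top$ would give $\operatorname{tr}M^{-1}$, which is strictly larger unless $M$ is a multiple of $I$. It is cheaper to alternate between rotating and transporting than to transport in any one orientation.

\paragraph{Conclusion.}
Within Assumption~\ref{ass}, the free fields enter the distance only through their action on the largest rigid subspace. The first two examples show that, outside this range, nonlinear invariants can survive which no linear marginal detects.

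\end{document}
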